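# On Phase Retrieval under the Sparsity Condition in Multidimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**: We describe all solutions of the Fourier phase retrieval problem for objects in $\mathbb R^d$, $d\ge2$, made of $N\ge3$ small pieces centred at points in general position. The pieces are arbitrary, and the other solutions are only assumed to have compact support. We prove that the Fourier transform of such an object is an irreducible entire function times an explicit factor, built from common divisors of the transforms of the pieces. This gives a necessary and sufficient condition for uniqueness. For three pieces, it suffices that their radii are less than one fifth of the inradius of the triangle of centres. For arbitrary centres, we bound the number of irreducible factors outside the explicit one. The results apply to the discrete Fourier transform and to Fourier holography.

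**Keywords**: phase retrieval, disconnected support, irreducible entire functions, Fourier holography

**AMS subject classification**: 42A38, 32A15, 32A60, 35R30

## 1 Introduction

For a compactly supported distribution $w\in\mathcal E'(\mathbb R^d)$, let
$$\hat w(p)=\frac1{(2\pi)^d}\int_{\mathbb R^d}e^{ipx}w(x)\,dx,\quad p\in\mathbb C^d,\qquad \tilde w(x)=\overline{w(-x)}.$$
A finitely supported function $v$ on $\mathbb Z^d$ is identified with $\sum_x v(x)\delta_x$, so the discrete transform is included.

**Problem 1**: *Recover $f\in\mathcal E'(\mathbb R^d)$ from $|\hat f|$ on $\mathbb R^d$.*

The data do not distinguish $f$ from its *associated* distributions
$$e^{i\alpha}f(\cdot-y),\qquad e^{i\alpha}\tilde f(\cdot-y),\qquad \alpha\in\mathbb R,\ y\in\mathbb R^d. \tag{1}$$
We say that $f$ is *uniquely determined* if there are no other solutions in $\mathcal E'(\mathbb R^d)$.

We study Problem 1 under the sparsity condition
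$$f=f_1+\dots+f_N,\qquad 0\ne f_j\in\mathcal E'(\mathbb R^d),\qquad \operatorname{supp}f_j\subset\mathcal B_\rho(y_j), \tag{2}$$
where the closed balls $\mathcal B_\rho(y_j)$ of radius $\rho$ are pairwise disjoint. We put $T=\{y_1,\dots,y_N\}$.

Whether a disconnected support helps in phase retrieval is an old question. For $d=1$, all solutions arise by flipping zeros of $\hat f$ [22], and disconnectedness alone does not give uniqueness [5]. Crimmins and Fienup [6] showed that, for sufficiently separated intervals and *among functions supported in the same intervals*, only zeros common to all $\hat f_j$ can be flipped. The results of [15] on separated objects and of [23] on unions of intervals also restrict the class of solutions.

For $d\ge2$, Novikov and Xu constructed sparse objects that are not uniquely determined, by convolutions in [16] and by finite difference operators in [17]. These examples raise the question of what other ambiguities a sparse object can have.

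Uniqueness holds when $\hat f$ is an irreducible entire function [1], and irreducibility is commonly expected for $d\ge2$; see the discussion in [10]. However, it is hard to verify. For polynomials, there are genericity results [11], criteria of Eisenstein type [8], and the theory of lacunary polynomials [21]. For exponential polynomials and some special transforms, see [2], [7], [18], [19]. To our knowledge, no such result was available for objects (2) with arbitrary pieces.

We prove that, for centres in general position and small $\rho$, the function $\hat f$ is irreducible up to an explicit factor $Q$ (Theorem 1). This yields all solutions of Problem 1, with no information on their supports (Theorem 2). For arbitrary centres, only boundedly many irreducible factors of $\hat f$ fail to divide $Q$ (Theorem 3).

We also consider phase retrieval with background information. Let $D,D_0\subset\mathbb R^d$ be bounded convex domains at a positive distance.

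**Problem 2**: *Recover $u$ supported in $D$ from $|\hat u+\hat u_0|$, where $u_0\ne0$ is known and supported in $D_0$.*

The solution is unique if $\operatorname{dist}(D,D_0)>\operatorname{diam}D$, and need not be unique at smaller distances; see [12], [17]. For the sparse objects above, we show that a distance comparable with $\rho$ is enough, unless a piece of $u$ has the same Fourier modulus as $u_0$ (Theorem 4).

Our main tool is the logarithmic derivative of a factor of $\hat f$. For polynomials, this idea is due to Ruppert [20] and Gao [9]. Our use of Wronskians follows Cartan [4]. The results are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

We use the following classical facts.

**(P1)** (Paley–Wiener–Schwartz; see [13].) Let $G\subset\mathbb R^d$ be compact and convex. An entire function is the transform of a distribution supported in $G$ if and only if it is bounded by $c(1+|p|)^k\exp\max_{x\in G}(-x\operatorname{Im}p)$ for some $c,k$. Every entire function of exponential type with polynomial growth on $\mathbb R^d$ is the transform of an element of $\mathcal E'$.

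**(P2)** (Titchmarsh–Lions; see [13].) The convex hull of $\operatorname{supp}(w_1*w_2)$ is the sum of the convex hulls of $\operatorname{supp}w_1$ and $\operatorname{supp}w_2$. Hence $|\hat w|$ determines the width of $\operatorname{supp}w$ in every direction.

**(P3)** (See [14], Chapters 1 and 3.) Let $F\not\equiv0$ be entire of order at most 1. Every effective divisor not exceeding that of $F$ is the divisor of an entire function $B$ of order at most 1, and $F/B$ also has order at most 1.

We call such a function $B$ a *factor* of $F$. It is *irreducible* if its divisor is one irreducible analytic hypersurface with multiplicity 1. It is *self-conjugate* if $B^*(p)=\overline{B(\bar p)}$ has the same divisor. Divisibility, gcd and lcm refer to divisors. A factor of $\hat f$ need not be the transform of a distribution.

For $f$ as in (2), put $F=\hat f$ and $F_j=\hat f_j$. For each difference $e=y_j-y_k\ne0$, consider the lines $\ell$ parallel to $e$ that meet $T$, and set
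$$Q_e=\gcd_\ell\Big(\sum_{y_i\in\ell}F_i\Big),\qquad Q=\operatorname*{lcm}_e Q_e. \tag{3}$$
Each $Q_e$ divides $F$, so $Q$ is a factor of $F$.

We say that $T$ is in *general position* if no two of the segments $[y_j,y_k]$, $j<k$, are parallel, and the vectors $y_j-y_1$, $j\ge2$, are linearly independent over $\mathbb Q$. This holds for almost every $T$, and for any three non-collinear points. In this case
$$Q=\operatorname*{lcm}_{j<k}\ \gcd\big(F_j+F_k,\ F_l\ (l\ne j,k)\big). \tag{4}$$
In particular, $Q$ then divides the product of any three of the $F_j$.

## 3 The main results

Throughout, $d\ge2$ and $f$ satisfies (2). We consider two conditions:

**(A)** $N=3$, and the inradius of the triangle $y_1y_2y_3$ exceeds $5\rho$.

**(B)** $N\ge4$, $T$ is in general position, and $\rho\le\rho_0(T)$.

The number $\rho_0(T)>0$ is constructed in Section 4. It does not depend on the pieces.

**Theorem 1**: *Under (A) or (B), $\hat f=Q\Phi$, where $Q$ is given by (4) and $\Phi$ is irreducible and not self-conjugate.*

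Theorem 1 is proved in Section 4.5. It leads to the following solution of Problem 1.

**Theorem 2**: *Assume (A) or (B). Then:*

*(i) for every factor $B$ of $Q$, there is $g_B\in\mathcal E'(\mathbb R^d)$ with $\hat g_B=\hat fB^*/B$;*

*(ii) $g\in\mathcal E'(\mathbb R^d)$ satisfies $|\hat g|=|\hat f|$ on $\mathbb R^d$ if and only if it is associated to some $g_B$;*

*(iii) $f$ is uniquely determined if and only if every irreducible factor of $Q$ is self-conjugate.*

Theorem 2 is proved in Section 4.6. If $f\in L^2$, then all solutions are in $L^2$, by Plancherel's theorem.

*Example 1*: Suppose that three of the pieces are point masses or multiples of characteristic functions of balls. Then $f$ is uniquely determined, whatever the other pieces are. Indeed, the zero sets of their transforms consist of quadrics $p_1^2+\dots+p_d^2=t$ with $t>0$, which are self-conjugate. Uniqueness also holds if some four of the $F_j$ are pairwise coprime, since then $Q=1$.

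*Example 2*: Formula (4) allows two kinds of ambiguity. The first is a factor common to all pieces, as in [6], [16].

The second is a telescoping sum, of the type appearing in Example 1 of [17]. Let $a=(y_2-y_1)/n$ and $\sigma=\delta_0-c\,\delta_a$, where $|c|\ne0,1$. Put
$$\psi=\sum_{k=0}^{n-1}c^k\varphi(\cdot-y_1-ka)+\sum_{j\ge3}\varphi_j(\cdot-y_j),$$
where $\varphi,\varphi_j$ are characteristic functions of small balls centred at 0. For large $n$,
$$f=\sigma*\psi=\varphi(\cdot-y_1)-c^n\varphi(\cdot-y_2)+\sum_{j\ge3}(\sigma*\varphi_j)(\cdot-y_j)$$
satisfies (2). The solution $\tilde\sigma*\psi$ contains a whole chain of balls joining $y_1$ to $y_2$.

*Remark 1*: The finite difference pairs of [17] have the form $\sigma*\psi$, $\tilde\sigma*\psi$, where $\sigma$ is a finite sum of point masses. Suppose that $\operatorname{supp}\sigma$ consists of at least three points in general position, and that $\psi$ is as in Example 1. By Theorem 1, $\hat\sigma\hat\psi$ has exactly two irreducible factors that are not self-conjugate, counted with multiplicity. By Lemma 6 below, every solution is then associated to one of the two found in [17].

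For arbitrary centres we have the following bound.

**Theorem 3**: *For every finite $T\subset\mathbb R^d$ there are $\rho_1(T)>0$ and $m(T)<\infty$ with the following property. If $\rho\le\rho_1(T)$, then at most $m(T)$ irreducible factors of $\hat f$, counted with multiplicity, do not divide the function $Q$ in (3). Thus Problem 1 has at most $2^{m(T)}$ solutions, up to (1) and to flipping factors whose zeros lie in the zero set of $Q$.*

Theorem 3 is proved in Section 4.7. For Problem 2 we obtain the following result.

**Theorem 4**: *Assume (A) or (B). Let $u_0=f_1$ be supported in $D_0$, let $u=f_2+\dots+f_N$ be supported in $D$, and let $\operatorname{dist}(D,D_0)>14\rho$. Then Problem 2 has at most two solutions among all distributions supported in $D$. The solution is unique if $|\hat u_0|\not\equiv|\hat f_j|$ on $\mathbb R^d$ for every $j\ge2$.*

Theorem 4 is proved in Section 4.8. Two solutions do occur, by Theorem 3 of [17].

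*Remark 2*: A result for $T$ and $\rho_0$ covers all centres within $\rho_0/2$ of $T$, with $\rho\le\rho_0/2$. So the admissible configurations contain an open dense set of full measure. The results are also invariant under dilations. They therefore apply to functions on $\mathbb Z^d$ with pieces in $\mathcal B_{t\rho}(ty_j)$, for every $t>0$. If $Q=1$, the corresponding Laurent polynomial is irreducible.

*Remark 3*: The arithmetic condition in (B) cannot be omitted. With $X=e^{ip_1}$ and $Y=e^{ip_2}$, the function $1+X^3+Y^3-3XY$ has three factors, although $Q=1$ and no two of its segments are parallel. For such centres we prove only Theorem 3. For collinear centres, including $N=2$, we have $Q=F$ and our results give no information. In that case even $\delta_0+2\delta_y$ has a continuum of non-associated solutions. The value of $\rho_0(T)$ given by our proof is very small.

## 4 Proofs of Theorems 1–4

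### 4.1 Notation and three lemmas

We may assume that $T$ is not collinear. Choose an orthogonal projection $\pi$ of rank 2. Under (A), project onto the plane of the triangle. Otherwise, choose $\pi$ so that non-parallel differences of centres stay non-parallel, and non-zero integer combinations of differences stay non-zero. Almost every $\pi$ has these properties.

After a rotation, $\pi x=(x_1,x_2)$. Put $z_j=\pi y_j$, let $K$ be the convex hull of the $z_j$, and write $\nabla=(\partial_{p_1},\partial_{p_2})$. After a translation, $\mathcal B_r(0)$ is a largest disc in $K$. Let $\tau$ be the least inradius of a non-degenerate triangle with vertices $0$, $z_j-z_k$, $z_l-z_m$.

Number the centres so that $z_1,\dots,z_n$ are the vertices of $K$ in cyclic order, with indices modulo $n$. Let $\nu_v$ be the outer unit normal to $[z_v,z_{v+1}]$, and put
$$h_v=\nu_vz_v>0,\qquad \Gamma_v=\{x\in\mathbb R^2:\ \nu_{v-1}x\le0,\ \nu_vx\le0\}.$$
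Then $-z_v$ is interior to $\Gamma_v$, and for $t>0$
$$tK+\Gamma_v=tz_v+\Gamma_v,\qquad tK=\bigcap_v(tz_v+\Gamma_v). \tag{5}$$

For $E\subset\mathbb R^2$, let $PW(E)$ be the set of $\hat w$ with $w\in\mathcal E'(\mathbb R^d)$ and $\pi(\operatorname{supp}w)\subset E$. Differentiation preserves $PW(E)$, and $PW(E)\cdot PW(E')\subset PW(E+E')$. Note that $F\in PW((1+\rho/r)K)$.

**Lemma 1**: *Let $B\not\equiv0$ be entire of finite order, $E$ convex, and $b\in PW(E)^2$. If $b\cdot\nabla B/B$ is entire, then it belongs to $PW(E)$.*

*Proof.* The subharmonic function $\log|B|$ is bounded above by a polynomial in $|p|$. By the sub-mean value inequality, its $L^1$ norm on $\{|p|<R\}$ grows at most polynomially in $R$. By the Riesz decomposition, so does the $L^1$ norm of its gradient, and hence that of $|\nabla B|/|B|$.

The value of $b\cdot\nabla B/B$ at $p$ is its mean over the unit ball centred at $p$. So it satisfies the estimate (P1) for the convex hull of the supports corresponding to $b$. ∎

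We say that compact sets $E_1,E_2,E_3\subset\mathbb R^2$ *surround* a point $x^0$ if, for every $\xi\neq0$, one of them lies in $\{(x-x^0)\xi<0\}$. For example, discs of radius $\kappa$ centred at the vertices of a triangle of inradius greater than $\kappa$ surround its incentre.

We will use the function
$$\omega(\zeta)=\operatorname{Re}\big(1+|\operatorname{Im}\zeta|+i\operatorname{Re}\zeta\big)^{1/2},\qquad \omega(0)=1,\quad \omega(\zeta)\ge(|\zeta|/2)^{1/2}.$$
The function $\frac12|\operatorname{Im}\zeta|-\omega(\zeta)$ is subharmonic. Indeed, it is harmonic off $\mathbb R$ and even in $\operatorname{Im}\zeta$, and its upward derivative at $t\in\mathbb R$ is $\frac12-\frac12\operatorname{Re}(1+it)^{-1/2}\ge0$. Therefore
$$\Omega(p)=\sum_{k=1,2}\Big(\tfrac12|\operatorname{Im}p_k|-\omega(p_k)\Big) \tag{6}$$
is plurisubharmonic.

**Lemma 2**: *Let $Z\subset\mathbb C^d$ be a hypersurface, and let $P_k\in PW(E_k)$, $k=1,2,3$, where the $E_k$ surround a point. If $P_1=P_2=P_3$ on $Z$, then $P_1=0$ on $Z$.*

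*Proof.* After multiplication by an exponential, the surrounded point is 0. Fix $p_3,\dots,p_d$, and let $Z'\subset\mathbb C^2$ be the corresponding section of $Z$. It has no isolated points. By (P1), there is $\gamma>0$ such that on $Z'$
$$\log|P_1|=\min_k\log|P_k|\le c\log(2+|p|)-\gamma\,|(\operatorname{Im}p_1,\operatorname{Im}p_2)|.$$
So the plurisubharmonic function $\log|P_1|+\gamma\Omega$ tends to $-\infty$ as $p\to\infty$ on $Z'$. By the maximum principle on analytic sets, it equals $-\infty$ on $Z'$. ∎

**Lemma 3**: *If the inradius of $z_jz_kz_l$ exceeds $\rho$, then the determinant with columns $(F_i,\partial_{p_1}F_i,\partial_{p_2}F_i)$, $i=j,k,l$, is not identically zero.*

*Proof.* Fixing generic $p_3,\dots,p_d$, we may assume that $d=2$. The determinant is $F_j^3$ times the Jacobian of $(F_k/F_j,F_l/F_j)$. The ratio $F_k/F_j$ is not constant, since the supports are disjoint.

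Take a point where $F_jF_kF_l\ne0$ and $d(F_k/F_j)\ne0$. Let $Z$ be the irreducible level curve of $F_k/F_j$ through it. If the Jacobian vanishes identically, then $F_l/F_j$ is constant on $Z$ too. So the three functions are proportional and non-zero on $Z$, contrary to Lemma 2. ∎

### 4.2 Hypersurfaces on which a transform with small support vanishes

Let $Z$ be an irreducible hypersurface. Let $S$ be entire, with $S=0$ and $dS\not\equiv0$ on $Z$. The vector fields
$$V_{kl}=(\partial_kS)\,\partial_l-(\partial_lS)\,\partial_k,\qquad 1\le k<l\le d,$$
are tangent to $Z$ and span its tangent space wherever $dS\ne0$. A composition of these fields will be called a *word*.

A *circuit* is a family $P_j\in PW(\mathcal B_\rho(z_j))$, $j\in J$, whose restrictions to $Z$ form a minimal linearly dependent family over $\mathbb C$. We rescale it so that $\sum_JP_j=0$ on $Z$.

Let $|J|\ge2$ and $v\in J$. Let $\mathcal V_k$ be the span, over the meromorphic functions on $Z$, of the vectors $(\Theta P_j)_{j\in J\setminus\{v\}}$, where $\Theta$ runs over words of length at most $k$. These spaces increase strictly until they stabilize. Their final dimension is $|J|-1$. Otherwise, a non-trivial linear combination of the $P_j$, $j\ne v$, would vanish to infinite order along $Z$ at a point where $dS\ne0$, and hence on all of $Z$.

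Choose words $\Theta_1,\dots,\Theta_{|J|-1}$ so that, for each $k$, those of length at most $k$ give a basis of $\mathcal V_k$. Their total length $q$ is at most $(|J|-1)(|J|-2)/2$. With these words, put
$$W_w=\det(\Theta_iP_j)_{i;\ j\in J\setminus\{w\}},\qquad w\in J. \tag{7}$$
Since $\sum_JP_j=0$ on $Z$, the functions $W_w$ agree on $Z$ up to sign. They do not vanish identically there.

**Lemma 4**: *Suppose that a non-zero $S\in PW(E)$ vanishes on an irreducible hypersurface $Z$, where either*

*(a) condition (A) holds and $E=(3\rho/r)K$, or*

*(b) $E=\mathcal B_\eta(0)$ and $2N\rho+N^2\eta<\tau$.*

*Then $F$ and $Q$ vanish on $Z$ to the same order.*

*Proof.* Replacing $S$ by a derivative, we may assume that $dS\not\equiv0$ on $Z$. We claim that, for any two circuits, possibly equal, with index sets $J,J'$,
$$z_v-z_w\ \text{ is parallel to }\ z_{v'}-z_{w'},\qquad v\ne w\in J,\quad v'\ne w'\in J'. \tag{8}$$

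Form the determinants (7) for both circuits. The products
$$W_vW'_{v'},\qquad W_wW'_{v'},\qquad W_vW'_{w'} \tag{9}$$
agree on $Z$ up to sign and do not vanish identically there. In case (b), they belong to the classes $PW$ of three discs of radius $2N\rho+N^2\eta$. The centres of the last two discs differ from the centre of the first by $z_v-z_w$ and $z_{v'}-z_{w'}$. So (8) follows from Lemma 2.

In case (a), a circuit with three elements has $q=1$. Hence
$$W_v\in PW\big(z_1+z_2+z_3-z_v+(5\rho/r)K\big).$$
Since $5\rho/r<1$, these three sets surround $z_1+z_2+z_3$. By Lemma 2, there is no such circuit. For two circuits with different two-element index sets, take $v=v'$ to be the common index. The products (9) then correspond to discs of radius $2\rho$ centred at the vertices of a translate of $-K$. Lemma 2 excludes this too, and (8) follows.

By (8), there is a difference $e$ of centres such that the centres of each circuit lie on one line parallel to $e$. Every linear relation is a sum of minimal ones. Thus, if $P_j\in PW(\mathcal B_\rho(z_j))$ and $\sum_jP_j=0$ on $Z$, then $\sum_{y_j\in\ell}P_j=0$ on $Z$ for every line $\ell$ parallel to $e$.

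Let $F$ vanish on $Z$ to order $\mu$. Apply the last statement to $P_j=\partial^\beta F_j$ for all $|\beta|<\mu$. It follows that $Q_e$ vanishes on $Z$ to order at least $\mu$. Since $Q$ divides $F$, the orders are equal. ∎

### 4.3 A gluing lemma

The next lemma is the central step. It turns an arbitrary factorization of $F$ into a transform with small support that vanishes on one of the factors.

**Lemma 5**: *Let $0<\theta<1$ and $\theta_1=\theta+\rho/r$. Suppose that a non-zero $S\in PW(\theta_1K)$ has, for every vertex $z_v$ of $K$, a representation*
$$S=a_vF+b_v\cdot\nabla F,\qquad a_v\ \text{entire},\quad b_v\in PW\big(-(1-\theta)z_v+\Gamma_v\big)^2. \tag{10}$$
*Let $B$ be a factor of $F$, and $A=F/B$. Then some non-zero function in $PW(\theta_1K)$ vanishes on $\{A=0\}$ or on $\{B=0\}$.*

*Proof.* Put $H_v=\{x:\nu_vx\le-(1-\theta)h_v\}$. The cone in (10) is $H_{v-1}\cap H_v$. Consider the meromorphic functions
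$$\sigma_v=b_v\cdot\nabla B/B.$$

By (10), the field $V=(b_{v+1}-b_v)\cdot\nabla$ is such that $VF/F$ is entire. Near a smooth point of $\{F=0\}$, with local equation $t=0$, both $F$ and $B$ are units times powers of $t$. So $Vt/t$, and therefore $VB/B$, is holomorphic there. Singular points have codimension at least 2, so $VB/B$ is entire. By Lemma 1,
$$\sigma_{v+1}-\sigma_v\in PW(H_v).$$
Write $\sigma_v-\sigma_1=\hat\lambda_v$ with $\lambda_v\in\mathcal E'$. Then
$$\lambda_{v+1}=\lambda_v\quad\text{on the open set } U_v=\pi^{-1}(\mathbb R^2\setminus H_v). \tag{11}$$

For each $x$, the indices $v$ with $x\in U_v$ form a non-empty cyclic interval. Indeed, $x\in U_v$ means that $(\nu_v/h_v)\,\pi x>-(1-\theta)$. The points $\nu_v/h_v$ are the consecutive vertices of the polar polygon of $K$, which is convex and contains 0.

So the sets $U_v$ cover $\mathbb R^d$. Applying (11) along this interval, we get $\lambda_v=\lambda_w$ on $U_v\cap U_w$. Hence there is $\lambda\in\mathcal E'$ equal to $\lambda_v$ on $U_v$ for every $v$. By (11), $\lambda=\lambda_v$ on $U_{v-1}$ as well. Thus $\sigma=\sigma_1+\hat\lambda$ satisfies
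$$\sigma-\sigma_v\in PW(H_{v-1}\cap H_v)\quad\text{for every } v.$$

Put
$$S_1=F\sigma=b_v\cdot A\nabla B+F(\sigma-\sigma_v). \tag{12}$$
By Lemma 1, the components of $A\nabla B=F\nabla B/B$ belong to $PW((1+\rho/r)K)$. By (5) and (12), $S_1\in PW(\theta_1z_v+\Gamma_v)$ for every $v$. Therefore $S_1\in PW(\theta_1K)$.

By (10) and (12), $S_1=0$ on $\{A=0\}$ and $S-S_1=0$ on $\{B=0\}$. At least one of these two functions is non-zero. ∎

### 4.4 Flipping a factor

The following lemma is a multidimensional form of zero-flipping; compare [1], [22]. We include a proof for completeness.

**Lemma 6**: *Let $0\ne w\in\mathcal E'$. The transforms of all $g\in\mathcal E'$ with $|\hat g|=|\hat w|$ on $\mathbb R^d$ are exactly the functions $e^{i\alpha+iyp}\,\hat wB^*/B$, where $B$ is a factor of $\hat w$, $\alpha\in\mathbb R$, $y\in\mathbb R^d$.*

*Proof.* The function $G=\hat wB^*/B$ is entire of order at most 1, and $|G|=|\hat w|$ on $\mathbb R^d$.

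Let $\xi$ be a real unit vector with $\hat w(\zeta\xi)\not\equiv0$. The zeros $\zeta_k\neq0$ of this function satisfy $\sum|\operatorname{Im}(1/\zeta_k)|<\infty$; see [3]. Passing to $G(\zeta\xi)$ conjugates some of them. This preserves their counting function and changes the sums $\sum_{|\zeta_k|<R}1/\zeta_k$ by a bounded amount. By Lindelöf's theorem [3], a function of order at most 1 has exponential type exactly when the counting function is $O(R)$ and these sums are bounded. So $G(\zeta\xi)$ has exponential type for every $\xi$.

By Baire's theorem, $|G(\zeta\xi)|\le ce^{c|\zeta|}$ for $\xi$ in an open subset of the sphere. Hence the homogeneous part of $G$ of degree $k$ is bounded by $c(ec/k)^k$ on a fixed real ball. A polynomial of degree $k$ that is bounded by 1 on this ball is bounded by $c_1^k$ on the complex unit ball. So $G$ has exponential type, and (P1) applies.

Conversely, $|\hat g|=|\hat w|$ gives $\hat g\hat g^*=\hat w\hat w^*$. Thus $\operatorname{div}\hat w-\operatorname{div}\hat g$ changes sign under conjugation. Let the divisor of $B$ be its positive part. Then $\hat g/G$ is entire, zero-free, of order at most 1, and unimodular on $\mathbb R^d$. So it equals $e^{i\alpha+iyp}$. ∎

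Assume (A) or (B), and put $s=f_1*f_2*f_3$. A factor $B$ of $Q$ divides both $\hat f$ and $\hat s$. By Lemma 6, there are $g_B,s_B\in\mathcal E'$ with transforms $\hat fB^*/B$ and $\hat sB^*/B$. They satisfy
$$s*g_B=s_B*f,\qquad |\hat s_B|=|\hat s|\ \text{ on }\mathbb R^d. \tag{13}$$

**Lemma 7**: *Under (A), or under (B) with $\rho_0$ small enough, $g_B$ is not of the form $e^{i\alpha}\tilde f(\cdot-y)$.*

*Proof.* Let $l_v$ be the length of $[z_v,z_{v+1}]$ divided by the perimeter of $K$. For compact $E\subset\mathbb R^2$ put $\Lambda(E)=\sum_vl_v\max_{x\in E}\nu_vx$, and write $\Lambda(w)=\Lambda(\pi\operatorname{supp}w)$.

Since $\sum l_v\nu_v=0$, the functional $\Lambda$ is non-negative and translation invariant. By (P2), it is additive under convolution, so $\Lambda(w)+\Lambda(\tilde w)$ depends only on $|\hat w|$.

If $g_B$ had the stated form, (13) would give
$$\Lambda(-K)-\Lambda(K)-2\rho\le\Lambda(\tilde f)-\Lambda(f)=\Lambda(s_B)-\Lambda(s)=\Lambda(\tilde s)-\Lambda(\tilde s_B)\le3\rho.$$
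For a triangle, $\Lambda(K)=r$ and $\Lambda(-K)=2r$, which contradicts (A).

Under (B), $K$ has no parallel sides and so is not centrally symmetric. Minkowski's inequality for mixed areas gives $\Lambda(-K)>\Lambda(K)$. It suffices to take $5\rho_0<\Lambda(-K)-\Lambda(K)$. ∎

### 4.5 Proof of Theorem 1

We first construct $S$ as in Lemma 5, with $\theta_1K$ small enough for Lemma 4.

*Case (A).* Let $S$ be the determinant of Lemma 3 multiplied by $e^{-i(y_1+y_2+y_3)p}$. Then $0\neq S\in PW(\mathcal B_{3\rho}(0))$. Replace the $v$-th column by the sum of all columns and expand along it. This gives (10) with $b_v\in PW(\mathcal B_{2\rho}(-z_v))^2$. So we can take $\theta=2\rho/r$ and $\theta_1=3\rho/r$.

*Case (B).* Put $\eta=\tau/(2N^2)$. Fix $\theta\in(0,1)$ with $2\theta K\subset\mathcal B_\eta(0)$, and put $\varepsilon=\theta r/2$. We require $\rho\le\theta r$ and $4N\rho<\tau$, so that Lemma 4(b) applies to functions in $PW(\theta_1K)$. All constants below depend only on $T$.

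Put $X_j=e^{iy_jp}$ and $\mathcal S_k=PW(\mathcal B_{k\rho}(0))$. The functions
$$L_0=F,\qquad L_1=\partial_{p_1}F,\qquad L_2=\partial_{p_2}F$$
are linear forms in $X_1,\dots,X_N$ with coefficients in $\mathcal S_1$. By Lemma 3, all $3\times3$ minors of their coefficient matrix are non-zero. For a triple $I$ of indices and $j\in I$, Cramer's rule gives
$$\Delta_IX_j=\sum_{i=0}^2t_iL_i+\sum_{l\notin I}t'_lX_l,\qquad 0\ne\Delta_I\in\mathcal S_3,\quad t_i,t'_l\in\mathcal S_3. \tag{14}$$

*Step 1: a combination of $L_0,L_1,L_2$ with small support.* Take $I=\{1,2,3\}$. For $|\alpha|=M$, formula (14) expresses $\Delta_I^MX^\alpha$ as a combination of the $L_i$ plus a form $R_\alpha$ of degree $M$ in $X_4,\dots,X_N$. The coefficients of $R_\alpha$ are in $\mathcal S_{3M}$, and their number is $m=\binom{M+N-4}{N-4}$.

The number of multi-indices $\alpha$ is
$$\binom{M+N-1}{N-1}\ge m\,(M/N)^3.$$
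The points $\sum\alpha_jz_j$ are distinct, by general position. They lie in $MK$, which is covered by $O(M^2)$ discs of diameter $\varepsilon$. Fix $M$ so large that one disc contains the points of $m+1$ multi-indices $\alpha^0,\dots,\alpha^m$.

The corresponding forms $R_{\alpha^i}$ are linearly dependent. By Cramer's rule, $\sum c_iR_{\alpha^i}=0$ with $c_i\in\mathcal S_{3Mm}$, not all zero. Hence
$$S_0:=\Delta_I^M\sum_{i=0}^mc_iX^{\alpha^i-\alpha^0}=\sum_{i=0}^2q_iL_i, \tag{15}$$
where $S_0\in PW(\mathcal B_{\varepsilon+k\rho}(0))$ and $q_i\in PW(\mathcal B_{R_0}(0))$ for some constants $k,R_0$. For small $\rho$, the terms defining $S_0$ correspond to disjoint supports. So $S_0\not\equiv0$.

*Step 2: moving the coefficients into the cones.* Apply (14) to a vertex $z_v$ and its two neighbouring vertices, and divide by $X_v$. This gives
$$\Delta_v=G_v+R_v,\qquad G_v=X_v^{-1}\sum t_iL_i,\qquad R_v=\sum_{l\notin I}t'_lX_l/X_v,$$
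with $0\ne\Delta_v\in\mathcal S_3$.

No three of the $z_j$ are collinear, so the points $z_l-z_v$, $l\notin I$, are interior to $\Gamma_v$. Thus, for some $\gamma>0$ and all small $\rho$,
$$R_v\in PW(-\gamma z_v+\Gamma_v)\subset PW(\Gamma_v).$$
Fix an integer $\kappa$ such that $\mathcal B_{R_0}(-\kappa\gamma z_v)\subset-z_v+\Gamma_v$ for all $v$. By (15),
$$\Delta_v^\kappa S_0=S_0G_v\sum_{j=0}^{\kappa-1}\Delta_v^{\kappa-1-j}R_v^j+R_v^\kappa\sum_{i=0}^2q_iL_i. \tag{16}$$

Put $S=S_0\prod_{w=1}^n\Delta_w^\kappa\not\equiv0$, and multiply (16) by $\prod_{w\ne v}\Delta_w^\kappa$. For small $\rho$, we have $S\in PW(\mathcal B_{2\varepsilon}(0))$, and the coefficients of the $L_i$ belong to $PW(-z_v+\Gamma_v+\mathcal B_{2\varepsilon}(0))$. Since $\mathcal B_{2\varepsilon}(0)\subset\theta K$, this gives (10).

We define $\rho_0(T)$ by the requirements above, by that of Lemma 7, and by $10\rho_0<\min_{j\ne k}|y_j-y_k|$.

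*Conclusion, in both cases.* Suppose that $F/Q$ has at least two irreducible factors, counted with multiplicity, with zero sets $Z$ and $Z'$. Let $B$ have divisor $Z$. Then $A=F/B$ vanishes on $Z'$. By Lemmas 5 and 4, $F$ and $Q$ vanish to the same order on $Z$ or on $Z'$. This is a contradiction.

If the divisor of $F/Q$ were empty or invariant under conjugation, then $\hat g_Q$ and $F^*$ would have the same divisor. So $g_Q$ would have the form excluded by Lemma 7. Theorem 1 is proved.

### 4.6 Proof of Theorem 2

Item (i) and the "if" part of (ii) follow from Lemma 6.

Let $|\hat g|=|\hat f|$. By Lemma 6, up to association, $\hat g=FB^*/B$ for a factor $B$ of $F$. Passing from $g$ to $\tilde g$ replaces $B$ by $F/B$. By Theorem 1, one of these two factors divides $Q$. This proves (ii).

If all irreducible factors of $Q$ are self-conjugate, then every $\hat g_B$ has the same divisor as $F$. So $g_B$ is associated to $f$.

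If an irreducible factor $B$ of $Q$ is not self-conjugate, then $\hat g_B$ and $F$ have different divisors. This excludes the first form in (1), and Lemma 7 excludes the second. Theorem 2 is proved.

### 4.7 Proof of Theorem 3

Take $\rho_1=\tau/(4N)$. For an irreducible hypersurface $Z$, put
$$n_Z(t)=t^{2-2d}\operatorname{vol}_{2d-2}(Z\cap\{|p|<t\}),\qquad \mathcal N_Z(R)=\int_1^Rn_Z(t)\frac{dt}t,\qquad \beta(Z)=\liminf_{R\to\infty}\frac{\mathcal N_Z(R)}R.$$
The number $\beta(Z)$ does not depend on the choice of the origin in $\mathbb C^d$. By Jensen's formula and (P1), the sum of $\beta(Z)$ over the components of $\{F=0\}$, with multiplicities, is bounded in terms of $T$. So it suffices to bound $\beta(Z)$ from below when $Q\not\equiv0$ on $Z$. Below, $c$ denotes constants depending only on $T$.

For such $Z$, some pair of circuits formed by the $F_j$ violates (8). Otherwise some $Q_e$ would vanish on $Z$, as in the proof of Lemma 4. Let $B$ have divisor $Z$, and form the products (9) with $S=B$. Translations in $p$ preserve the classes $PW(E)$. So we may assume that $0\in Z$ and that these products are non-zero at 0.

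We use the local $\partial\bar\partial$-lemma with an $L^1$ bound. If $\phi$ is plurisubharmonic for $|p|<2$, there is $h$ holomorphic for $|p|<1$ such that
$$\|\phi-\operatorname{Re}h\|_{L^1(|p|<1)}\le c\int_{|p|<2}\Delta\phi.$$
To see this, subtract from $\phi$ the Newtonian potential of $\Delta\phi$. The remainder is harmonic. The complex Hessian of $\phi$ is dominated by $\Delta\phi$, so that of the remainder is bounded on smaller balls, with its derivatives, by constants times $\int\Delta\phi$. It remains to solve the $\partial\bar\partial$-equation for this smooth closed form.

Let $\varepsilon>\beta(Z)$, and let $R\to\infty$ along a sequence with $\mathcal N_Z(R)\le\varepsilon R$. Then $n_Z(R/2)\le c\varepsilon R$. Applying the above bound to $\log|B|$, we get $h$ holomorphic for $|p|<R/4$ such that the mean of $|\log|B|-\operatorname{Re}h|$ over this ball is at most $c\varepsilon R$.

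By Jensen's formula, $\operatorname{Re}h(0)\le c\varepsilon R+O(1)$. By subharmonicity and Cauchy's estimates, $B_R=Be^{-h}$ and its derivatives of order at most $N$ are bounded by $e^{c\varepsilon R}$ for $|p|\le R/10$.

Now form (7) and (9) with the same words, but with $S=B_R$. On $Z$, the vector fields are multiplied by $e^{-h}$. So a word of length $k$ is multiplied by $e^{-kh}$, modulo shorter words. By the choice of the words, the determinant (7) is multiplied by $e^{-qh}$.

Let $P$ be the first of the new products (9), multiplied by the exponential that moves the incentre of the corresponding triangle to 0. Then
$$\log|P(0)|\ge-c\varepsilon R-O(1).$$
We estimate $P$ by the smallest of the three bounds, as in Lemma 2. On $Z\cap\{p_3=\dots=p_d=0,\ |p|\le R/10\}$, this gives
$$\log|P|\le c\varepsilon R+O(\log R)-\tfrac\tau2|\operatorname{Im}p|.$$

Put $t=R/640$, and consider $\log|P(p)|+\frac\tau2\,t\,\Omega(p/t)$ on this set. At 0 it is at least $-c\varepsilon R-\tau t-O(1)$. For $|p|=64t$, one of the values $\omega(p_k/t)$ is at least 4, so the function is at most $c\varepsilon R+O(\log R)-2\tau t$.

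The maximum principle gives $\tau t\le2c\varepsilon R+O(\log R)$. Hence $\beta(Z)\ge\tau/(1280c)$. The bound on the number of solutions now follows from Lemma 6. Theorem 3 is proved.

### 4.8 Proof of Theorem 4

Choose a unit vector $\xi$ with $\inf_{D_0}\xi x-\sup_D\xi x>14\rho$. Let $g=u_0+u'$, where $u'$ is a solution. By Theorem 2 and (13), there is $s'\in\mathcal E'$ with $|\hat s'|=|\hat s|$ such that
$$s*g=s'*f\qquad\text{or}\qquad \tilde s*g=s'*\tilde f. \tag{17}$$
By (P2), the supports of $s$ and $s'$ have diameter at most $6\rho$.

In the first case, (P2) shows that $\xi x$ has the same maximum on $\operatorname{supp}s$ and $\operatorname{supp}s'$. So the two sides of
$$u_0*(s-s')=u*s'-u'*s$$
have disjoint supports. Hence $s=s'$ and $g=f$.

If $g$ and $g'$ both satisfy the second equality in (17), with $s'$ and $s''$ respectively, then $s''*g=s'*g'$. The same argument gives $g=g'$. So there are at most two solutions.

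Suppose that the second case occurs. The supports of $\tilde s*u_0$ and $\tilde s*u'$ are separated by a slab of width greater than $8\rho$. The supports of the $s'*\tilde f_j$ have diameter at most $8\rho$, and they are disjoint because $|y_j-y_k|>10\rho$. So each of them lies on one side of the slab, and
$$\tilde s*u_0=s'*\sum_{j\in J}\tilde f_j$$
for some non-empty $J$. Thus $|\hat u_0|=|\sum_J\hat f_j|$ on $\mathbb R^d$.

Comparing diameters by (P2), we get $J=\{j\}$. The maximum of $\xi x$ on $\operatorname{supp}\tilde f$ is attained on $\operatorname{supp}\tilde f_j$. So the minimum of $\xi x$ on $\operatorname{supp}f$ is attained on $\operatorname{supp}f_j$, and $j\ne1$. Theorem 4 is proved.
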